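# EXACT LIFTING UNDER POISSON NOISE: RANK-ONE THRESHOLDS FOR VARIANCE-STABILIZED PHASE RETRIEVAL WITH GAUSSIAN MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lifted phase retrieval returns a matrix, which under noise is rounded to rank one. We ask whether the variance-stabilized programs of Talegaonkar, Khirwadkar and Rajwade need this rounding. We take $n$ Gaussian measurements in an $m$-dimensional sensing space, with a fixed mean Poisson count per measurement and $m\ll n\le m^{O(1)}$. All results hold with probability tending to one as $m\to\infty$.

For the transform $\sqrt{y+c}$ with $c>0$, the unpenalized lifted fit has rank exactly one above a sharp threshold $n\sim Cm\sqrt{\log m/\log\log m}$, with $C$ explicit. For $c=0$, where the fit is PhaseCut, the threshold has order $m^{3/2}$ for complex data and $m^2$ for real data. Without the transform, the fit does not have rank one when $n\ge m\log^2m$. For $c>0$ and $n\gg m\sqrt{\log m}$, trace minimization gives rank one for all nontrivial constraint radii at once. The rank-one solutions are explained by the bias of the square root.

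***Index Terms*—** Variance stabilization, Compressive phase retrieval, Tightness of semidefinite relaxations, PhaseCut

## 1. INTRODUCTION

Lifting makes phase retrieval convex by replacing $xx^*$ with an arbitrary positive semidefinite matrix. For photon counts, Talegaonkar, Khirwadkar and Rajwade [1] insert the Anscombe transform $\sqrt{y+3/8}$ into the lifted compressive methods of [5] and [6]. Both methods end by rounding a matrix to rank one. The transform is introduced to equalize the noise variance. We ask whether it also affects the rank of the solution. When that rank is one, the convex program has globally solved the nonconvex problem that it relaxes.

With noiseless Gaussian measurements, PhaseLift is exact [2], [3], and so is a version of PhaseCut [4]. With noise, the available results bound the error and leave the rank open [2], [4], [7]. For Poisson data, [8] obtains the minimax rate with a convex Huber estimator, and rounds it because it need not have rank one. For the amplitude loss and PhaseCut, [9] bounds the error of every second-order critical point of an overparametrized factorization. Exactness of noisy semidefinite relaxations was raised as a general problem in [10], and proved for angular synchronization in [11], [12]. Low rank of the matrix LASSO solution is proved in [13] using a penalty and a restricted isometry property, which Gaussian phaseless measurements lack. We know of no earlier exactness theorem or threshold for PhaseCut, or for the programs of [1], under Poisson noise.

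Our proofs use the small-ball method [15], [7] and leave-one-out analysis, which [12] applied to exactness. The obstruction we find is a few large weights in a weighted covariance matrix. The same effect motivates truncated spectral initialization [14].

**Main Contributions:** In the Gaussian, fixed-intensity setting of Section 2.1, we prove the following.

1. For $c>0$ and $n\gg m\sqrt{\log m}$, the low-rank stage of [1] is exact for every nontrivial radius. The one-stage sparse program of [1] is exact for every $\ell_1$ weight and an interval of radii.
2. At the smallest feasible radius we find the threshold for exactness of the low-rank stage: its leading constant for $c>0$, and its order for PhaseCut.
3. At its smallest feasible radius, the untransformed program is not exact when $n\ge m\log^2m$.

## 2. PRELIMINARIES

### 2.1. Measurement model

Let $\mathbb F=\mathbb R$ and $\beta=1$, or $\mathbb F=\mathbb C$ and $\beta=2$. As in [1], [6], the sensing vectors are $\Psi^*w_i$. Here $\Psi\in\mathbb F^{m\times d}$ is any fixed matrix of rank $m$, and $w_1,\dots,w_n$ are independent standard Gaussian vectors in $\mathbb F^m$, with $\mathbb Ew_iw_i^*=\mathrm{Id}$. Ordinary phase retrieval has $\Psi=\mathrm{Id}$. For $k$-sparse signals one takes $m\asymp k\log(d/k)$.

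For a fixed signal $x$, write $\Psi x=\sqrt I\,v$ with $\|v\|=1$. We observe independent counts
$$y_i\sim\mathrm{Poisson}(I|g_i|^2),\qquad g_i=w_i^*v .$$
Thus $I$ is the mean count per measurement. **Throughout, $I>0$ and $c\ge0$ are fixed, $m\to\infty$, $n/m\to\infty$ and $\log n=O(\log m)$.** "With high probability" (w.h.p.) means with probability tending to one.

### 2.2. The lifted programs

Put $b_i=\sqrt{y_i+c}$, $t_i(A)=w_i^*Aw_i$ and
$$F(A)=\frac1n\sum_{i=1}^n\Big(b_i-\sqrt{t_i(A)+c}\Big)^2 .$$
This function is convex on $A\succeq0$. The programs of [1], which uses $c=3/8$, are
$$\mathrm{Q1}:\ \min_{X\succeq0}\ \operatorname{Tr}X+\lambda\|X\|_1\quad\text{subject to}\quad nF(\Psi X\Psi^*)\le\varepsilon^2,$$
$$\mathrm{Q2}:\ \min_{A\succeq0}\ \operatorname{Tr}A\quad\text{subject to}\quad nF(A)\le\varepsilon^2 .$$
The norm $\|\cdot\|_1$ is entrywise. We write $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|$ for the Euclidean and operator norms. The baseline P2 is Q2 with the constraint $\sum_i(y_i-t_i(A))^2\le\varepsilon^2$.

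A program is *exact* if its solution is unique and has rank one. Let $\varepsilon_{\min}^2=n\min_{A\succeq0}F(A)$ and $\varepsilon_{\max}^2=nF(0)$. Outside $[\varepsilon_{\min},\varepsilon_{\max})$, Q2 is infeasible or returns zero. At $\varepsilon_{\min}$ its feasible set consists of the minimizers of $F$, so there is nothing to tune.

For $c=0$, minimizing $F$ is PhaseCut [4], [9]. Indeed, $nF(VV^*)$ is the minimum of $\sum_i\|b_ip_i-V^*w_i\|^2$ over unit vectors $p_i$. Minimizing over $V\in\mathbb F^{m\times n}$ first gives PhaseCut in the Gram matrix of the $p_i$. Only indices with $y_i>0$ enter its objective. On those indices its solutions are $(w_i^*Aw_j/\sqrt{t_i(A)t_j(A)})_{ij}$ with $A$ minimizing $F$, and w.h.p. this matrix has the rank of $A$.

## 3. EXACT LIFTING FOR POISSON COUNTS

Let $(g,y,b)$ be distributed as $(g_1,y_1,b_1)$, and define
$$U_\tau=\frac{b}{\sqrt{\tau|g|^2+c}},\qquad \theta(\tau)=\mathbb E|g|^2U_\tau,\qquad\gamma(\tau)=\theta(\tau)-\mathbb EU_\tau .$$
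The function $\theta$ decreases continuously from $\theta(0+)>1$ to zero. Let $\tau_0$ solve $\theta(\tau_0)=1$, and set $\gamma_0=\gamma(\tau_0)$. These numbers depend only on $I,c,\beta$. With $P=\mathrm{Id}-vv^*$,
$$\mathbb E\nabla F(\tau vv^*)=(1-\theta(\tau))\,\mathrm{Id}+\gamma(\tau)P. \tag{1}$$

**Proposition 1:** *The square root opens a gap*

For $0<\tau\le\tau_0$ we have $\gamma(\tau)>0$. If $c>0$, this also holds at $\tau=0$.

So the mean gradient at $\tau_0vv^*$ is $\gamma_0P$. It acts as a trace penalty on exactly the directions orthogonal to the signal. For noiseless data the gap would be zero.

### 3.1. Exactness of Q1 and Q2

**Theorem 1:** *Exactness across radii*

Let $c>0$ and $n/(m\sqrt{\log m})\to\infty$.

(a) W.h.p., Q2 is exact for all $\varepsilon\in[\varepsilon_{\min},\varepsilon_{\max})$ simultaneously. Its solutions satisfy
$$\sup_\varepsilon\ \min_{0\le\tau\le\tau_0}\|\widehat A_\varepsilon-\tau vv^*\|_*=O_P\big(\sqrt{m/n}\big).$$
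At $\varepsilon_{\min}$ the bound holds with $\tau=\tau_0$.

(b) There is $\eta>0$, depending only on $I,c,\beta$, such that w.h.p. Q1 is exact for all $\lambda\ge0$ and all $\varepsilon$ with $\varepsilon_{\min}^2<\varepsilon^2\le\varepsilon_{\min}^2+\eta n$.

**Theorem 2:** *Thresholds at the smallest radius*

Consider Q2 with $\varepsilon=\varepsilon_{\min}$.

(a) Let $c>0$, fix $\eta\in(0,1)$, and put
$$r_*=\frac1{\gamma_0}\sqrt{\frac{2\log m}{c\,\log\log m}} .$$
If $n\ge(1+\eta)r_*m$, then w.h.p. Q2 is exact. If $n\le(1-\eta)r_*m$, then w.h.p. it has no rank-one solution.

(b) Let $c=0$ (PhaseCut). If $n/m^{1+1/\beta}\to\infty$, then w.h.p. Q2 is exact. If $n/m^{1+1/\beta}\to0$, then w.h.p. it has no rank-one solution.

## 4. COMPARISON WITH THE UNTRANSFORMED PROGRAM

**Theorem 3:** *P2 is not exact at its smallest radius*

If $n\ge m\log^2m$, then w.h.p. no minimizer of $\sum_i(y_i-t_i(A))^2$ over $A\succeq0$ has rank one.

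All proofs are in the supplemental material below.

**Observations and comments.** For $c>0$ and $n\ge m\log^2m$, the same counts give a rank-one fit with the transform and no rank-one fit without it. The offset also matters: any fixed $c>0$ lowers the threshold from $m^{3/2}$ or $m^2$ to nearly $m$.

The error bound for Q2 in [1] does not decrease with $n$. Theorem 1(a) shows that, in the low-rank stage, the part that does not decrease is only a change of scale. Write $\widehat A_{\varepsilon_{\min}}=zz^*$, and let $\bar y$ be the average count. Then $\sqrt{\bar y}\,z/\|z\|$ estimates $\Psi x$ up to phase with error $O_P(\sqrt{m/n})$, and can be passed to a sparse vector decoder. This rate is already attained in [8] after rounding. Here it is attained by a solution that needs no rounding.

## 5. DISCUSSION AND FUTURE WORK

The bias of the Anscombe transform is usually treated as a defect. In lifted phase retrieval with Gaussian measurements, it rescales the estimate and supplies a strict dual certificate. The certificate fails when a single detector records far more photons than the fit predicts, and this event sets both thresholds.

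The results are asymptotic, and we report no experiments. Since $r_*$ grows very slowly, lower-order terms may dominate at practical sizes. We have not treated intensities that vary with $m$, coded diffraction patterns, the Poisson likelihood, or P2 at larger radii.

## SUPPLEMENTAL MATERIAL

Put $\delta=\sqrt{m/n}$ and $\Lambda=\log m$. The positive constants $C,\kappa$ may change from line to line and may depend on $I,c,\beta$ and the constant in $\log n=O(\log m)$. For $\xi\in\mathbb R^n$ write
$$H[\xi]=\frac1n\sum_i\xi_iw_iw_i^*,\qquad \operatorname{rms}(\xi)^2=\frac1n\sum_i\xi_i^2 .$$
Let $u_i(A)=b_i/\sqrt{t_i(A)+c}$, read as zero if $b_i=0$. Then $\nabla F(A)=H[1-u(A)]$. We use repeatedly that $Pw_i$ is independent of $(g_i,y_i)$.

### S1. Proof of Proposition 1

Let $f(j)=\sqrt{j+c}$, and let $V(\rho)$ be the variance of $f$ under $\mathrm{Poisson}(\rho)$. We first show that $V(\rho)/\rho$ is strictly decreasing.

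Put $f_1(j)=f(j+1)-f(j)$, and let $N_s$ be a Poisson process of rate $\rho$. The martingale $\mathbb E[f(N_1)\mid N_s]$ jumps at rate $\rho$. From state $j$ at time $s$, its jump is $\mathbb Ef_1(j+Z')$ with $Z'\sim\mathrm{Poisson}((1-s)\rho)$. Its expected quadratic variation gives
$$\frac{V(\rho)}{\rho}=\int_0^1\mathbb E\,f_1(Z+Z')f_1(Z+Z'')\,ds,$$
where $Z,Z',Z''$ are independent Poisson variables with means $s\rho,(1-s)\rho,(1-s)\rho$. Since $f_1$ is positive and strictly decreasing, the claim follows.

Now put $\rho=I|g|^2$, $h(\rho)=\mathbb E[U_\tau\mid g]$ and $\theta=\theta(\tau)\ge1$. Then $h(\rho)^2=(\rho+c-V(\rho))/(\tau\rho/I+c)$. Hence $h(\rho)-\theta$ has the sign of
$$1-\frac{\theta^2\tau}{I}-\frac{V(\rho)}\rho-\frac{(\theta^2-1)c}{\rho},$$
which is strictly increasing in $\rho$. By the definition of $\theta$, we have $\mathbb E[\rho(h-\theta)]=0$. So $h-\theta$ changes sign exactly once, from negative to positive, at some $\rho_1>0$. Therefore
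$$\rho_1\gamma(\tau)=\mathbb E[(\rho-\rho_1)(h-\theta)]>0.\qquad\square$$

### S2. Gaussian estimates

Suppose the pairs $(\xi_i,w_i)$ are i.i.d., $(\xi_i,g_i)$ is independent of $Pw_i$, and $\mathbb E\xi_1^2(1+|g_1|^4)\le C$. Condition on all $(\xi_i,g_i)$. Bernstein's inequality on a $1/4$-net bounds the expected norm of $\frac1n\sum_i\xi_i(Pw_iw_i^*P-P)$ by $C(\delta\operatorname{rms}(\xi)+\delta^2\max_i|\xi_i|)$. The rest of $H[\xi]-\mathbb EH[\xi]$ consists of two scalar averages and one vector average, each with second moment at most $C\delta^2$. Hence
$$\mathbb E\|H[\xi]-\mathbb EH[\xi]\|\le C\delta\quad\text{if }|\xi_i|\le C/\delta. \tag{2}$$
If only $\max_i|\xi_i|=O_P(1/\delta)$, the same norm is $O_P(\delta)$.

**Lemma 1.** W.h.p. the following hold.

(a) $\|H[1]-\mathrm{Id}\|\le C\delta$ and $\max_i|\|w_i\|^2/m-1|\le m^{-1/4}$. For every nonempty $J\subset[n]$,
$$\|nH[1_J]\|^{1/2}\le\sqrt m+C\sqrt{|J|\log(en/|J|)}.$$

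(b) Let $\psi(q)=q\log(e/q)$. For every $\xi\in\mathbb R^n$, with $q(s)$ the fraction of indices having $|\xi_i|>s$,
$$\|H[\xi]\|\le C\delta^2\max_i|\xi_i|+C\int_0^\infty\psi(q(s))\,ds\le C\big(\delta^2\max_i|\xi_i|+\operatorname{rms}(\xi)\big).$$

(c) For every Hermitian $\Delta$ with at most one negative eigenvalue, at least $\kappa n$ indices have $y_i\ge1$ and $|w_i^*\Delta w_i|\ge\kappa\|\Delta\|_*$.

(d) Fix $L$. Let $A,A'\succeq0$ have traces at most $L$ and finite weights $u_i$, and let one of them have rank at most one. If $|R|\ge(1-\kappa)n$, then
$$\frac1n\sum_{i\in R}\big(u_i(A')-u_i(A)\big)\big(t_i(A)-t_i(A')\big)\ge\kappa_L\|A-A'\|_*^2 .$$
The same lower bound holds for $F(A)-F(A')-\langle\nabla F(A'),A-A'\rangle$.

*Proof.* (a) With probability at least $1-2e^{-s^2}$, all singular values of a standard Gaussian $p\times q$ matrix lie within $C(\sqrt q+s)$ of $\sqrt p$ [16, Theorem 4.6.1; the proof also works over $\mathbb C$]. This gives the first two claims. For the third, take $p=m$, $q=|J|$ and $s^2=2|J|\log(en/|J|)$, and sum over $J$.

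(b) Write $|\xi_i|=\int_0^\infty1\{|\xi_i|>s\}\,ds$ and apply (a). Then use $\psi(q)\le Cq^{3/4}$ and $q(s)\le\min(1,\operatorname{rms}(\xi)^2/s^2)$.

(c) Normalize $\|\Delta\|_*=1$. Then $1\le|\operatorname{Tr}\Delta|+2\|\Delta\|_F$, so $\mathbb E(w^*\Delta w)^2\ge(\operatorname{Tr}\Delta)^2+\|\Delta\|_F^2\ge1/5$. The fourth moment is at most $C$. By Paley–Zygmund, $\mathbb P(|w^*\Delta w|\ge1/4)\ge\kappa$. After discarding a small neighbourhood of $g=0$, the same holds jointly with $y\ge1$, for a smaller $\kappa$.

Choose a Lipschitz function $\chi$ with $1_{|s|\ge1/4}\le\chi(s)\le1_{|s|\ge1/8}$. Consider the deviation of $\frac1n\sum_i1_{y_i\ge1}\chi(w_i^*\Delta w_i)$ from its mean. By symmetrization and contraction, its expected supremum over $\|\Delta\|_*\le1$ is at most $C\,\mathbb E\|H[\xi]\|$, with $\xi_i$ independent random signs. This is $O(\delta)$ by (2).

(d) Each summand is nonnegative by convexity. Apply (c) to $\pm(A-A')$. By (a) and Markov's inequality, a fixed fraction of the resulting indices lie in $R$ and have $t_i(A),t_i(A')\le C_L$, provided the $\kappa$ in (d) is small enough. At these indices the second derivative $b_i/(2(t+c)^{3/2})$ of the loss is bounded below between $t_i(A)$ and $t_i(A')$. $\square$

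**Lemma 2.** Let $z$ be deterministic, with $v^*z\ge\sqrt{\tau_0}/2$ and $\sigma=\|Pz\|\le1$. For $s\ge1$,
$$\mathbb P(\sqrt y>s|w^*z|)\le Cs^{-\beta}(\sigma^2+s^{-2}).$$

*Proof.* Put $\omega=w^*z/\|z\|$. Then $g=\omega\cos\varphi+\omega'\sin\varphi$, where $\omega,\omega'$ are independent standard Gaussians and $0\le\sin\varphi\le C\sigma$. Thus $\mathbb E[y^3\mid\omega]\le C(\sigma^2+|\omega|^2+|\omega|^6)$. The event forces $y\ge\max(1,\kappa s^2|\omega|^2)$. By Markov's inequality its probability is at most
$$C\,\mathbb E\big[(\sigma^2+|\omega|^2+|\omega|^6)\min(1,|s\omega|^{-6})\big]\le C(\sigma^2s^{-\beta}+s^{-2-\beta}).\qquad\square$$

### S3. The minimizers and their certificates

Let $F_K$ be $F$ with the terms $i\in K$ deleted, keeping the factor $1/n$. Call $(K,\mu,A)$ *admissible* if $|K|\le\sqrt m$, $\mu\ge0$, and $A$ minimizes $F_K+\mu\operatorname{Tr}$ over $A\succeq0$. When $c=0$ we allow only $\mu=0$.

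Minimizers exist almost surely by coercivity. Their weights $u_i=u_i(A)$, $i\notin K$, are finite, since otherwise adding a small multiple of $\mathrm{Id}$ would lower the objective. Set $u_i=0$ on $K$. Optimality says
$$S:=\nabla F_K(A)+\mu\,\mathrm{Id}\succeq0,\qquad SA=0. \tag{3}$$
In particular, **if $S$ is positive definite on $v^\perp$, then $\operatorname{rank}A\le1$.**

Define $\tau_\mu$ by $\theta(\tau_\mu)=1+\mu$, with $\tau_\mu=0$ if there is no positive solution. Put
$$A^\circ=\tau_\mu vv^*,\qquad u_i^\circ=u_i(A^\circ),\qquad S^\circ=(1+\mu-\theta(\tau_\mu))\,\mathrm{Id}+\gamma(\tau_\mu)P .$$
Then $S^\circ A^\circ=0$. Proposition 1 and continuity give $S^\circ\succeq\kappa P$. For $\mu=0$ we have $S^\circ=\gamma_0P$.

**Lemma 3.** Uniformly over admissible triples, $\|A-A^\circ\|_*=O_P(\delta)$.

*Proof.* Lemma 1(a) gives $\|H[1_K]\|\le C\delta^2$. From $\langle S,A\rangle=0$ we get $\sum_{i\notin K}t_i(A)\le\sum_{i\notin K}b_i\sqrt{t_i(A)}$. Hence $\operatorname{Tr}A\le C$ w.h.p.

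Let $\Gamma=b(1+|g|^2)$ if $c>0$, and $\Gamma=U_{\tau_0}$ if $c=0$. In both cases $u_i^\circ\le C\Gamma_i$ and $\mathbb E\Gamma^2(1+b^2+|g|^4)<\infty$. For $c=0$ this follows from the first two conditional moments of $y$. Let $B=\{i:\Gamma_i>1/\delta\}$. Markov's inequality and Lemma 1(b) give
$$\frac1n\sum_{i\in B}(1+b_i^2)=O_P(\delta^2),\qquad\|H[1_B]\|=O_P(\delta). \tag{4}$$
Also, uniformly in $\mu$,
$$\big\|(1+\mu)\mathrm{Id}-H[u^\circ1_{B^c}]-S^\circ\big\|=O_P(\delta). \tag{5}$$
To see this, note that truncation changes the mean in (1) by at most $C\,\mathbb E\Gamma(1+|g|^2)1_{\Gamma>1/\delta}\le C\delta$. For $c=0$ the fluctuation is bounded by (2). For $c>0$, both $U_0$ and $|\partial_\tau U_\tau|$ are at most $C\Gamma$. Apply (2) to their truncations and integrate over $\tau\in[0,\tau_0]$.

Put $\Delta=A-A^\circ$, $d_i=w_i^*\Delta w_i$, $R=[n]\setminus(K\cup B)$ and $T=\frac1n\sum_{i\in R}(u_i^\circ-u_i)d_i$. By (3),
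$$0\ge\langle S,\Delta\rangle=T+\big\langle H[1_{K^c}]+\mu\,\mathrm{Id}-H[u^\circ1_R],\Delta\big\rangle-\frac1n\sum_{i\in B\setminus K}u_id_i .$$
The matrix in the middle term is within $O_P(\delta)$ of $S^\circ$, and $\langle S^\circ,\Delta\rangle\ge0$. In the last term, $d_i\le t_i(A)$ implies $u_id_i\le b_i\sqrt{|d_i|}$. Also $\frac1n\sum_{B}|d_i|\le\|H[1_B]\|\|\Delta\|_*$. Cauchy–Schwarz, (4) and Lemma 1(d) now give
$$\kappa\|\Delta\|_*^2\le T\le O_P(\delta)\|\Delta\|_*+O_P(\delta^{3/2})\|\Delta\|_*^{1/2}.$$
Thus $\|\Delta\|_*=O_P(\delta)$, and also $T=O_P(\delta^2)$. $\square$

**Lemma 4.** Let $M=\delta^{-1/5}$. Uniformly over admissible triples, in operator norm,
$$S=S^\circ-H[(u-M)_+]+o_P(1). \tag{6}$$
Uniformly over those with $\mu=0$,
$$\delta^2\max_iu_i\le\gamma_0+o_P(1),\qquad\frac1n\sum_i(u_i-M)_+=o_P(1). \tag{7}$$

*Proof.* The map $t\mapsto\min(b_i/\sqrt{t+c},M)$ is $CM^3$-Lipschitz, because $b_i$ is either zero or bounded below. Hence
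$$\frac1n\sum_{i\notin K}(u_i\wedge M-u_i^\circ\wedge M)^2\le\frac{CM^4}n\sum_i|d_i|=O_P(\delta^{1/5}).$$
The vector $u^\circ\wedge M-u^\circ1_{B^c}$ has entries bounded in absolute value by both $C/\delta$ and $C\Gamma_i1\{C\Gamma_i>M\}$. So its rms is $o_P(1)$. The indices in $K$ contribute $O(M\delta^2)$ in operator norm. Lemma 1(b) gives $H[u\wedge M]=H[u^\circ1_{B^c}]+o_P(1)$, and (5) yields (6).

Let $\mu=0$. By (6),
$$0\le w_i^*Sw_i/\|w_i\|^2\le\gamma_0+o_P(1)-(u_i-M)_+\|w_i\|^2/n,$$
which proves the first part of (7). For $c>0$ the second part follows from $u_i\le b_i/\sqrt c$. For $c=0$, split the indices outside $K$ into three groups.

- Those with $u_i^\circ>\delta^{-3/4}$ form a fraction $O_P(\delta^{9/4})$, by Lemma 2 with $\sigma=0$. Each has $u_i\le C\delta^{-2}$, so they contribute $O_P(\delta^{1/4})$.
- Those with $u_i\le2u_i^\circ$ contribute at most $\frac1n\sum_i(2u_i^\circ-M)_+=o_P(1)$.
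- The rest lie in $R$ and have $b_i\ge1$, $t_i(A^\circ)\ge\delta^{3/2}$ and $t_i(A)<t_i(A^\circ)/4$. So $(u_i^\circ-u_i)d_i\ge\frac38\delta^{3/2}u_i$, and they contribute at most $C\delta^{-3/2}T=O_P(\delta^{1/2})$. $\square$

### S4. Proof of Theorem 1

(a) The count $y$ has an exponential moment, so $\max_ib_i=O_P(\sqrt\Lambda)=o_P(\delta^{-2})$. Since $u_i\le b_i/\sqrt c$, Lemma 1(b) gives $H[(u-M)_+]=o_P(1)$, uniformly in $\mu$. By (6), w.h.p. every minimizer of $F+\mu\operatorname{Tr}$, for every $\mu\ge0$, has rank at most one.

Every solution of Q2 is such a minimizer. At $\varepsilon_{\min}$ take $\mu=0$. For larger $\varepsilon$, Slater's condition gives a multiplier, which is nonzero because $0$ is infeasible. So every solution has rank one. The midpoint of two solutions also has rank one, so the two are proportional. They have the same trace and therefore coincide. The error bound is Lemma 3.

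(b) Let $\widehat A$ solve Q2 at $\varepsilon_{\min}$. Let $A\succeq0$ satisfy $F(A)\le F(\widehat A)+\eta$ with $\eta\le1$. Then $F(A)\le F(0)+1\le C$, so $\operatorname{Tr}A\le C$. Lemma 1(d) gives $\|A-\widehat A\|_*\le C\sqrt\eta$. Moreover,
$$|u_i(A)-u_i(\widehat A)|\le Cb_i\min(1,|t_i(A)-t_i(\widehat A)|).$$
By Cauchy–Schwarz and Lemma 1(b), $\|\nabla F(A)-\gamma_0P\|\le C\eta^{1/8}+o_P(1)$. Fix $\eta$ so small that w.h.p. all such $A$ are nonzero and have $\nabla F(A)$ positive definite on $v^\perp$.

We use the following fact twice. If a Hermitian matrix is positive definite on a hyperplane and annihilates $z\ne0$, then it is positive semidefinite with kernel $\mathbb Fz$.

Let $z$ minimize $\|z\|^2+\lambda\|z\|_1^2$ subject to $nF(\Psi zz^*\Psi^*)\le\varepsilon^2$. This problem is feasible because $\Psi$ is onto and $\widehat A$ has rank one. Put $A=\Psi zz^*\Psi^*\ne0$ and $D=\nabla F(A)$. The constraint is active, since otherwise $z$ could be shrunk. Its gradient is a positive multiple of $\Psi^*D\Psi z$. If this vanished, the fact would give $D\succeq0$ and $DA=0$, so that $A$ would minimize $F$. That contradicts $\varepsilon>\varepsilon_{\min}$.

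The multiplier rule therefore gives $\nu\ge0$ and $\zeta$, with $\|\zeta\|_\infty\le1$ and $\zeta^*z=\|z\|_1$, such that
$$Zz=0,\qquad Z=\mathrm{Id}+\lambda\zeta\zeta^*+\nu\Psi^*D\Psi .$$
The matrix $Z$ is positive definite on $(\Psi^*v)^\perp$, so $Z\succeq0$ with kernel $\mathbb Fz$. For $X$ feasible in Q1, convexity gives $\langle D,\Psi X\Psi^*-A\rangle\le0$. Also $\|X\|_1\ge\zeta^*X\zeta$. Hence
$$\operatorname{Tr}X+\lambda\|X\|_1\ge\langle Z,X\rangle-\nu\langle D,A\rangle=\langle Z,X\rangle+\|z\|^2+\lambda\|z\|_1^2 .$$
So $zz^*$ is optimal. Any other solution is a multiple of it with the same objective value, and thus equals it. $\square$

### S5. Proof of Theorem 2 above the thresholds

Now $\mu=0$. Let $A$ be any minimizer of $F$, with weights $u_i$ and certificate $S$. Let $A_K$ be the minimizer of $F_K$ of least Frobenius norm, with certificate $S_K$. We have $\nabla F_K(A)=S+\frac1n\sum_{j\in K}(u_j-1)w_jw_j^*$. Together with (3), this gives
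$$\langle\nabla F_K(A)-\nabla F_K(A_K),A-A_K\rangle+\langle S_K,A\rangle\le\frac1n\sum_{j\in K}(u_j-1)\big(t_j(A)-t_j(A_K)\big). \tag{8}$$
Both terms on the left are nonnegative. With $K=\emptyset$ and any minimizer in place of $A_\emptyset$, (8) and Lemma 1(d) show that w.h.p. a rank-one minimizer is the only minimizer.

Put $z_K=A_Kv/\sqrt{v^*A_Kv}$, or $0$ if $A_Kv=0$. Then $A_K\succeq z_Kz_K^*$ and $S_Kz_K=0$. By Lemma 3, $\|z_K-\sqrt{\tau_0}v\|=O_P(\delta)$ uniformly in $|K|\le\sqrt m$. We abbreviate the subscript $\{i\}$ to $i$.

By (8), $u_i>1$ implies $t_i(A)\ge t_i(A_i)\ge|w_i^*z_i|^2$. Fix $L$. Let $\bar z_i=z_i$ if $\|z_i-\sqrt{\tau_0}v\|\le L\delta$, and $\bar z_i=\sqrt{\tau_0}v$ otherwise. Then $\bar z_i$ is independent of $(w_i,y_i)$. With probability arbitrarily close to one for large $L$,
$$u_i\le\max(1,\bar u_i)\ \text{ for all }i,\qquad\bar u_i=\frac{b_i}{\sqrt{|w_i^*\bar z_i|^2+c}} .$$
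By (6) and Lemma 3, it suffices to bound $\|H[(u-M)_+]\|$ by a constant smaller than $\gamma_0$.

*Case $c>0$.* Theorem 1 covers $n\ge m\Lambda$, so assume $(1+\eta)r_*\le n/m\le\Lambda$. Then $\log n\sim\Lambda$. Write $w_i^*\bar z_i=\alpha g_i+\sigma\xi$, where $\alpha=v^*\bar z_i\to\sqrt{\tau_0}$, $\sigma\le L\delta$, and $\xi$ is a standard Gaussian. Put $s=|w_i^*\bar z_i|^2+c\ge c$. Outside an event of probability $o(1/n)$ we have $|\xi|^2\le C\Lambda$. The conditional mean of $y_i$ is then
$$\rho=I|g_i|^2\le C(s+L^2\delta^2\Lambda)\le s\Lambda^{1/2+o(1)} .$$
Let $u_*=(1+\eta/2)\gamma_0r_*$. The event $\bar u_i>u_*$ forces $y_i\ge Y:=(u_*^2-1)s$. The Poisson tail bound gives it conditional probability at most
$$(e\rho/Y)^Y\le\exp\big(-(\tfrac12-o(1))\,cu_*^2\log\Lambda\big)=m^{-(1+\eta/2)^2+o(1)}=o(1/n).$$
So w.h.p. $\max_i\bar u_i\le u_*$.

The vector $(u-M)_+$ is supported in $J=\{i:b_i>\sqrt cM\}$. Since $\mathbb E|J|\le Cne^{-\kappa M^2}$, w.h.p. $|J|\le n\delta^4$. Lemma 1(a) then gives $\|H[1_J]\|\le(1+o(1))\delta^2$. Therefore
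$$\|H[(u-M)_+]\|\le(1+o(1))\,\delta^2u_*\le\frac{1+\eta/2}{1+\eta}\gamma_0+o(1).$$

*Case $c=0$.* Fix a small $\eta>0$. The hypothesis says $n\delta^{2\beta+2}\to0$. Lemma 2 and a union bound give $\max_i\bar u_i\le\eta\delta^{-2}$ w.h.p. Let $\bar q(s)$ be the fraction of indices with $\bar u_i>s$. By Lemma 1(b),
$$\|H[(u-M)_+]\|\le C\eta+C\int_M^{\delta^{-2}}\psi(\bar q(s))\,ds .$$
By Lemma 2 and the concavity of $\psi$, the integral has expectation at most
$$C_L\log(1/\delta)\int_M^{\delta^{-2}}(\delta^2s^{-1}+s^{-3})\,ds\to0 .$$
Choosing $C\eta<\gamma_0/2$ completes the proof. $\square$

### S6. Proof of Theorem 2 below the thresholds

Let $\mathcal R$ be the event that $F$ has a rank-one minimizer $A=zz^*$, with $v^*z\ge0$. We show that, outside an event of vanishing probability, $\mathcal R$ contradicts the first bound in (7).

**Step 1: the error is at least of order $\delta$.** Let $\hat v$ be a top eigenvector of $A_\emptyset$, chosen uniformly in case of ties. By unitary equivariance, the law of $\sin\angle(\hat v,v)$ does not depend on $v$.

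For two directions at angle $\varphi$, the Kullback–Leibler divergence per observation is
$$I\,\mathbb E\,|g|^2\log\frac{|g|^2}{|g'|^2}=I\sin^2\varphi\ \operatorname{Cov}(|g|^2,\log|g|^2),$$
because $\mathbb E[|g|^2\mid g']=|g'|^2\cos^2\varphi+\sin^2\varphi$. Fix $a>0$ and put $s=a\delta$. Take $e^{\kappa m}$ unit vectors $q_j\perp v$ at mutual distance at least $1/2$. The directions $\sqrt{1-s^2}\,v+sq_j$ have pairwise sines in $[s/4,2s]$. Fano's inequality gives
$$\mathbb P\big(\sin\angle(\hat v,v)<a\delta/8\big)\le Ca^2+o(1).$$
On $\mathcal R$, outside an event of vanishing probability, $A=A_\emptyset$ and $\|z\|^2\ge\tau_0/2$. Hence
$$\lim_{L\to\infty}\limsup_{m\to\infty}\ \mathbb P\big(\mathcal R,\ \|Pz\|<\delta/L\big)=0. \tag{9}$$

**Step 2: dim detectors that record many photons.** We find deterministic $Y,G,s_0$ and, w.h.p., a set $K$ depending only on $(g_j,y_j)_{j\le n}$, with these properties:

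- Every $j\in K$ has $y_j=Y$ and $|g_j|^2\le G$.
- $|K|\to\infty$, $|K|\le\sqrt m$, $1\le Y\le\Lambda$, and $G+\delta\log|K|=o(Y)$.
- $s_0\le\delta$, and for every fixed $L$,
$$|K|\,(s_0/\delta)^\beta e^{-LG/\delta^2}\to\infty. \tag{10}$$

For $c>0$, let $r=n/m$ and take
$$Y=\lceil(1+\eta)c\gamma_0^2r^2\rceil,\qquad G=r/\log r,\qquad|K|=\lceil e^{r^2}\rceil,\qquad s_0=\delta .$$
An index has $G/2\le|g_j|^2\le G$ and $y_j=Y$ with probability at least
$$e^{-CG}\big(IG/(2Y)\big)^Y=e^{-(1+o(1))Y\log r}\ge m^{-(1+\eta)(1-\eta)^2-o(1)} .$$
So w.h.p. there are at least $m^{\eta/2}$ such indices, whereas $|K|=m^{o(1)}$.

For $c=0$, the hypothesis says $\Omega:=m\delta^{2\beta}\to\infty$. Let $\omega=\min(\Omega^{1/4},1/\delta)$ and take
$$Y=1,\qquad G=\delta^2,\qquad|K|=\lceil\omega\delta^{-\beta}\rceil,\qquad s_0=\delta^2\omega^{-1/4}.$$
The number of eligible indices is binomial with mean at least $\kappa n\delta^{2+\beta}=\kappa\Omega\delta^{-\beta}\gg|K|$. Also $\sqrt m=\Omega^{1/2}\delta^{-\beta}\gg|K|$.

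In both cases let $K$ consist of the first eligible indices. The remaining properties follow by substitution.

Condition on all $(g_j,y_j)$. For $j\in K$, the Gaussian vector $Pw_j$ is independent of $(A_K,A_j)$. Gaussian tail bounds and Lemma 3 show that w.h.p., for all $j\in K$ and $A'\in\{A_K,A_j\}$,
$$t_j(A')\le C\big(G+\operatorname{Tr}(PA'P)\log|K|\big)<Y,\qquad|w_j^*(z_j-z_K)|\le C\sqrt\Lambda\,\|z_j-z_K\|. \tag{11}$$

**Step 3: the other detectors predict that one of them is dark.** Work on $\mathcal R$. Let $K'$ be $K$ or a singleton in $K$, and put $h=z-z_{K'}$. The map $A'\mapsto A'v/\sqrt{v^*A'v}$ is Lipschitz near $\tau_0vv^*$, so $\|h\|\le C\|A-A_{K'}\|_*$. Also $\langle S_{K'},A\rangle=h^*S_{K'}h$.

If $j\in K'$ has $u_j\le1$, then $t_j(A)\ge Y>t_j(A_{K'})$, and its term in (8) is nonpositive. So (8) and Lemma 1(d) give a constant $\kappa_0>0$ with
$$h^*(S_{K'}+\kappa_0\mathrm{Id})h\le\frac1n\sum_{j\in K'}(u_j-1)_+\big(|w_j^*z|^2-|w_j^*z_{K'}|^2\big). \tag{12}$$
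Each summand is at most $2u_j|w_j^*z||w_j^*h|\le2b_j|w_j^*h|$. By Cauchy–Schwarz and Lemma 1(a),
$$\|h\|\le C\sqrt{|K|Ym}/n\le C\delta^2m^{-1/4}\sqrt\Lambda. \tag{13}$$

Given all $(g_j,y_j)$ and $A_K$, the variables $w_j^*z_K$, $j\in K$, are independent Gaussians. They have means $g_jv^*z_K$ and variance $\|Pz_K\|^2$. Suppose $v^*z_K\le L$ and $\delta/L\le\|Pz_K\|\le L\delta$. Then each of them has modulus at most $s_0$ with probability at least $\kappa_L(s_0/\delta)^\beta e^{-C_LG/\delta^2}$. By (10), at least one does, with conditional probability tending to one.

By Lemma 3, (9) and (13), the probability that $\mathcal R$ holds and the supposition fails is arbitrarily small for large $L$. Combining this with (11) and (13), we find on $\mathcal R$, outside an event of vanishing probability, an index $i\in K$ with
$$p':=|w_i^*z_i|\le s_0+o(\delta^2). \tag{14}$$

**Step 4: a rank-one fit cannot correct that prediction.** By Lemma 4, uniformly in $j\le n$,
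$$0\preceq S_j\preceq(\gamma_0+o_P(1))\,\mathrm{Id},\qquad\operatorname{Tr}S_j\ge(\gamma_0-o_P(1))m .$$
So all but $o_P(m)$ eigenvalues of $S_j$ are $\gamma_0+o_P(1)$. The matrix $(S_j+\kappa_0\mathrm{Id})^{-1}$ is independent of $w_j$ and has norm at most $1/\kappa_0$. Bernstein's inequality and a union bound give, uniformly in $j$,
$$w_j^*(S_j+\kappa_0\mathrm{Id})^{-1}w_j=(1+o_P(1))\frac m{\gamma_0+\kappa_0}.$$
Apply (12) with $K'=\{i\}$, and put $p=|w_i^*h|$. By (7), $u_i/n\le(\gamma_0+o_P(1))/m$. Cauchy–Schwarz yields
$$p^2\le\Big(\frac{\gamma_0}{\gamma_0+\kappa_0}+o_P(1)\Big)(p^2+2pp').$$
The leading factor is bounded away from one, so $p\le Cp'$. By (14), $|w_i^*z|\le Cs_0+o(\delta^2)$.

For $c>0$ this gives
$$\delta^2u_i\ge\delta^2\sqrt{Y/(c+o(1))}\ge\gamma_0\sqrt{1+\eta}-o(1).$$
For $c=0$ it gives $\delta^2u_i=\delta^2/|w_i^*z|\to\infty$. Both contradict (7), so $\mathbb P(\mathcal R)\to0$. $\square$

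### S7. Proof of Theorem 3

Suppose $A=zz^*$ is a minimizer. Put $\Delta=A-Ivv^*$, $d_i=w_i^*\Delta w_i$, $\xi_i=I|g_i|^2-y_i$ and $N=H[\xi]$. Given the sensing vectors, the $\xi_i$ are independent and centred. Optimality gives $S=N+H[d]\succeq0$ and $SA=0$.

We have $\max_i(|\xi_i|+|g_i|^2)=O_P(\Lambda)=O_P(1/\delta)$. The remark after (2) therefore gives
$$\|N\|=O_P(\delta),\qquad H[|g|^2]=\mathrm{Id}+\tfrac2\beta vv^*+o_P(1).$$
Also $v^*Nv=O_P(n^{-1/2})=o_P(\delta)$. Next,
$$0\le I\,v^*Sv=-\langle S,\Delta\rangle=-\langle N,\Delta\rangle-\operatorname{rms}(d)^2 .$$
By Lemma 1(c), both $\|\Delta\|_*$ and $\operatorname{rms}(d)$ are $O_P(\delta)$, and $v^*Sv=O_P(\delta^2)$.

Since $A$ has rank one, $\|Pz\|\,|v^*z|=\|P\Delta v\|$. Hence $\operatorname{Tr}\Delta-v^*\Delta v=\|Pz\|^2=O_P(\delta^2)$. It follows that
$$v^*Sv=v^*Nv+\langle H[|g|^2],\Delta\rangle=(1+\tfrac2\beta)\operatorname{Tr}\Delta+o_P(\delta),$$
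so $\operatorname{Tr}\Delta=o_P(\delta)$. By Lemma 1(a),
$$\frac{\operatorname{Tr}S}m=\frac1n\sum_i(\xi_i+d_i)\frac{\|w_i\|^2}m=O_P(n^{-1/2})+\operatorname{Tr}\Delta+o_P(\delta)=o_P(\delta).$$
As $S\succeq0$, we conclude that
$$\langle S,N\rangle\le\|N\|\operatorname{Tr}S=o_P(m\delta^2). \tag{15}$$

On the other hand, $\langle S,N\rangle=\|N\|_F^2+\frac1n\sum_id_i\,w_i^*Nw_i$. We have
$$\mathbb E(w_i^*Nw_i)^2=n^{-2}\sum_j\mathbb E\,\xi_j^2|w_i^*w_j|^4\le C(m^4+nm^2)/n^2 .$$
By Cauchy–Schwarz the second term is $O_P(m\delta^3+\sqrt m\,\delta^2)=o_P(m\delta^2)$. In the sum $\|N\|_F^2=n^{-2}\sum_{i,j}\xi_i\xi_j|w_i^*w_j|^2$, the diagonal contributes $(I+o_P(1))m\delta^2$. The off-diagonal part has second moment $O(\delta^4)$. Thus $\langle S,N\rangle=(I+o_P(1))m\delta^2$, which contradicts (15). $\square$
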